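# ON CONDITIONAL RISK ASSESSMENTS WITHOUT PRIORS: SCENARIO OPTIMIZATION UNDER LOG-CONCAVE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi showed that the risk of a scenario solution cannot be assessed conditionally on its complexity without extra information, and they supplied this information through a prior. We prove that log-concavity can take the place of the prior, provided that the inactive scenarios are also used. We consider convex scenario programs whose constraints are convex in the uncertain parameter, and let this parameter have any log-concave density. We construct a data-dependent bound on the risk that holds with prescribed confidence conditionally on all the active constraints, and hence on the solution, its cost, and its complexity. No scenario is withheld from the optimization, and the guarantee is dimension-free. For Gaussian uncertainty and one constraint affine in the parameter, a refined bound is exact to first order at small risk levels, up to a sampling error, and its bias is optimal up to a constant. For $m$ affine constraints, the loss is a factor $O(1+\ln m)$ for Gaussian densities and a polylogarithmic factor for smooth log-concave densities, again up to a sampling error. We also show that some dependence on $m$ is unavoidable.

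**Key words.** scenario approach, conditional risk, log-concave distributions, selective inference, dilation inequality

**MSC codes.** 90C15, 90C25, 62G15, 52A40

## 1. Introduction.

Let $\delta_1,\ldots,\delta_N$ be independent observations (*scenarios*) from an unknown probability $\mathbb P$ on $\mathbb R^p$, and consider the program

$$
\min_{x\in\mathcal X}\; c^Tx\qquad\text{subject to}\quad g(x,\delta_i)\le 0,\quad i=1,\ldots,N. \tag{1.1}
$$

*Assumption* 1.1 (the program). The set $\mathcal X\subseteq\mathbb R^d$ is convex. The function $g:\mathbb R^d\times\mathbb R^p\to\mathbb R$ is convex in $x$ for each $\delta$ and convex in $\delta$ for each $x$. With probability 1, (1.1) has a unique solution $x_N^*$, possibly after ties are broken by minimizing finitely many further convex functions in succession. Solutions depend measurably on the scenarios. ⋆

Convexity in $\delta$ holds for linear, second-order cone, and semidefinite constraints with affinely perturbed data. It also holds when a box or an ellipsoid is fitted around the scenarios. Nondegeneracy is not required.

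About $\mathbb P$ we make one of the classical assumptions of chance-constrained programming [19].

*Assumption* 1.2 (log-concavity). $\mathbb P$ has a log-concave density. ⋆

DEFINITION 1.3 (risk, complexity, active constraints). *The risk of $x$ is $V(x)=\mathbb P\{g(x,\delta)>0\}$, and we write $V=V(x_N^*)$. The complexity $s_N^*$ is the number of support constraints, those whose individual removal changes the solution. The active set is $I^*=\{i:g(x_N^*,\delta_i)=0\}$. We put $k^*=|I^*|$ and $n=N-k^*$.* ⋆

Throughout, $\beta\in(0,1)$ is a confidence parameter and $L=\ln(2N/\beta)$. Unless otherwise stated, $C$ is an absolute constant that may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 1.1. Review of earlier results.

The classical bound on $V$ depends on the dimension $d$ [5]. The wait-and-judge theory [6, 11] replaces $d$ with an observed count. For instance, Theorem 4 and Proposition 8 of [7], applied to the active set, give

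$$
\mathbb P^N\Big\{V\le \frac{k^*+C\sqrt{k^*L}+CL}{N}\Big\}\ge 1-\beta . \tag{1.2}
$$

Here $k^*=s_N^*$ whenever every active constraint is of support. The exact worst-case probabilities for statements of this kind were recently found by Calafiore [4].

These results hold in total probability. They do not protect a user who adopts the solution only when its complexity or its cost turns out to be low. Garatti and Campi [12] proved that no useful distribution-free lower bound on $\mathbb P^N\{V\le\epsilon\mid s_N^*=h\}$ exists, and then derived bounds from a prior on the distribution of the complexity. Calafiore [3] expressed the conditional law through the distributions of the complexity at the various sample sizes. Both approaches need outside information on how often the observed complexity occurs.

The counterexample in [12] uses a mixture of two very different populations, so one may hope that a regular $\mathbb P$ removes the difficulty. This is not so.

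*Example* 1.4. Let $\delta=(a,b)$ be standard Gaussian in $\mathbb R^2$, let $\theta>0$ and $N\ge2$, and minimize $x_1$ subject to $|x_2|\le1$ and $\theta a_i+b_ix_2\le x_1$.

Almost surely, $s_N^*=1$ if and only if $|x_2^*|=1$. This event has probability at least $2^{1-N}$, because it occurs when all the $b_i$ have the same sign. On it, $V=1-\Phi(x_1^*/\sqrt{1+\theta^2})$. Comparison with $x_2=0$ gives $x_1^*\le\theta\max_i a_i$. Hence, for every $\epsilon<1/2$,

$$
\mathbb P^N\{V\le\epsilon\mid s_N^*=1\}\le 2^{N-1}\,\mathbb P^N\{\theta\max_i a_i\ge\Phi^{-1}(1-\epsilon)\}\longrightarrow0\quad\text{as }\theta\to0 .
$$

Thus the complexity alone supports no useful conditional claim, even for a linear program with Gaussian data. ⋆

### 1.2. The result of this paper.

We show that the missing information can be found in the scenarios that did *not* shape the solution. Let $\mathcal A$ be the $\sigma$-algebra generated by $I^*$ and $(\delta_i)_{i\in I^*}$. By Lemma 2.1 below, it determines the solution, its cost, and its complexity.

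DEFINITION 1.5 (conditional certificate). *A statistic $\hat\epsilon=\hat\epsilon(\delta_1,\ldots,\delta_N)$ is a conditional certificate for (1.1) if, for every $\mathbb P$ satisfying Assumptions 1.1 and 1.2,*

$$
\mathbb P^N\{V>\hat\epsilon\mid\mathcal A\}\le\beta\quad\text{almost surely.} \tag{1.3}
$$

⋆

In particular, $\mathbb P^N\{V>\hat\epsilon\mid s_N^*=h\}\le\beta$ for every $h$ of positive probability, however small that probability is. This is the kind of guarantee that a fresh test set provides. As with a test set, the bound is random given $\mathcal A$, and Example 1.4 shows that it cannot be a function of the complexity only.

Our results are the following.

1. Under Assumptions 1.1 and 1.2 there is an explicit conditional certificate (Theorem 2.3).
2. If $g$ is affine in $\delta$, there is a refined certificate (Theorem 3.1). For Gaussian $\mathbb P$ it equals $(1+o(1))V$, with conditional probability at least $1-\beta$, when $V\to0$ and $nV/L\to\infty$ (Theorem 3.2). No conditional certificate has a bias of smaller order (Theorem 3.3).
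3. If $g$ is a maximum of $m$ functions affine in $\delta$, the first certificate is, with high conditional probability, within a factor $C(1+\ln m)$ of $V+\ln(2mN/\beta)/n$ for Gaussian $\mathbb P$. The factor is polylogarithmic for smooth log-concave $\mathbb P$ (Theorem 4.1). The dependence on $m$ cannot be removed altogether (Theorem 4.2).

None of the bounds involves $d$ or $p$.

Several ingredients are known. The factorization in Lemma 2.1 underlies [5, 6] and is familiar for convex hulls [1]. Conditioning on the outcome of a selection is the principle of selective inference [9]. Extrapolating a tail under a shape constraint goes back to the tolerance limits of Hanson and Koopmans [13]; see also [8, 14]. Nemirovski and Shapiro [18] combined amplified scenarios with concentration inequalities, in a setting where the user can sample from a suitable trial distribution. In our problem the sample is truncated by the optimization itself, and the unknown is the mass that was cut off. To our knowledge, the certificates below and the results on their accuracy are new.

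## 2. A conditional bound on the violation.

Let

$$
K=\{\delta\in\mathbb R^p:\ g(x_N^*,\delta)<0\}.
$$

This set is open and convex. If $n\ge1$, it is nonempty and its closure is $\{g(x_N^*,\cdot)\le0\}$. The boundary of a convex set is Lebesgue-null, so $V=1-\mathbb P(K)$.

LEMMA 2.1. *Under Assumption 1.1, $x_N^*$ and $s_N^*$ are $\mathcal A$-measurable. Conditionally on $\mathcal A$, the $n$ inactive scenarios, listed in the order of their indices, are independent with law $\mathbb P(\cdot\mid K)$.*

***Proof.*** Compare points lexicographically by the cost and the tie-break functions. Suppose that $x$ is the unique solution of a scenario program and that $I$ is its active set.

Let $x'\ne x$ be feasible for the constraints in $I$ and at least as good as $x$. For small $t>0$, the point $x+t(x'-x)$ satisfies the constraints in $I$ by convexity and the others by continuity. By convexity it is also at least as good as $x$, a contradiction. So $x$ is the unique solution of the program restricted to $I$. Conversely, a solution of a restricted program that satisfies the omitted constraints solves the full program.

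This shows that $x_N^*$ is $\mathcal A$-measurable and that no inactive constraint is of support. Applied to the program without an active constraint $i$, it shows that $i$ is of support exactly when $x_N^*$ is not the solution of the program restricted to $I^*\setminus\{i\}$. Thus $s_N^*$ is $\mathcal A$-measurable.

For a fixed $I$, let $E_I$ be the event that the program restricted to $I$ has a unique solution $x_I$ at which all its constraints are active. Both $E_I$ and $x_I$ depend only on $(\delta_i)_{i\in I}$, and

$$
\{I^*=I\}=E_I\cap\{g(x_I,\delta_j)<0\ \text{for all } j\notin I\}.
$$

The last claim follows from the independence of the scenarios. □

For an arbitrary $\mathbb P$, the law $\mathbb P(\cdot\mid K)$ says nothing about $\mathbb P(K)$. For a log-concave $\mathbb P$, mass outside $K$ forces mass just inside $K$. This is the content of the dilation inequality, proved for symmetric convex sets by Lovász and Simonovits [15] and for general sets by Nazarov, Sodin, and Volberg [17]. We quote it in the form of [10, Theorem 1]; see also [2].

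PROPOSITION 2.2 (dilation inequality). *Let $\mathbb P$ be log-concave, $F$ a Borel set, and $\alpha>1$. Let $F^\alpha$ be the set of points that lie on some segment $J$ with $|J|<\alpha|J\cap F|$, where $|\cdot|$ denotes length. Then $1-\mathbb P(F^\alpha)\le(1-\mathbb P(F))^\alpha$.*

If $F$ is convex, $J\cap F$ is a segment. Every point of $F^\alpha$ then has the form $w+t(w-w')$ with $w,w'\in F$ and $0\le t\le\alpha-1$.

We also need a confidence band. For a sample size $\nu\le N$, let $l_i$ and $u_i$ be the quantiles of the $\mathrm{Beta}(i,\nu-i+1)$ law at levels $\beta/(2\nu)$ and $1-\beta/(2\nu)$. If $U_{(1)}\le\cdots\le U_{(\nu)}$ are uniform order statistics, the event

$$
\mathcal B=\{l_i\le U_{(i)}\le u_i\ \text{for all } i\}
$$

has probability at least $1-\beta$. Chernoff's bounds for the binomial law give

$$
|\nu l_i-i|+|\nu u_i-i|\le C(\sqrt{iL}+L). \tag{2.1}
$$

A sample with distribution function $G$ can be represented as $Y_i=G^{-1}(U_i)$, and then $G(Y_{(i)}-)\le U_{(i)}\le G(Y_{(i)})$.

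### 2.1. The certificate.

Fix $R>1$. If $n\le1$, put $\hat\epsilon_{\rm gen}=1$. Otherwise let $\bar\delta\in K$ be the average of the first $\lfloor n/2\rfloor$ inactive scenarios. For $\delta\in K$, let

$$
\rho(\delta)=\inf\{r>0:\ \bar\delta+(\delta-\bar\delta)/r\in K\},
$$

and define the *depth*

$$
D(\delta)=\begin{cases}(1-\rho(\delta))/R&\text{if }\ \bar\delta-(\delta-\bar\delta)/(R-1)\in K,\\ 0&\text{otherwise.}\end{cases}
$$

A scenario is deep if the solution remains feasible both when the scenario is stretched away from $\bar\delta$ and when it is reflected through $\bar\delta$. Computing $D$ only requires a line search on $g(x_N^*,\cdot)$.

Let $D_{(1)}\le\cdots\le D_{(\nu)}$ be the depths of the other $\nu=\lceil n/2\rceil$ inactive scenarios, and set

$$
\Gamma_\epsilon(\tau)=\frac{\epsilon^{1-\tau}-\epsilon}{1-\epsilon},\qquad
\hat\epsilon_{\rm gen}=\sup\{\epsilon\in(0,1):\ \Gamma_\epsilon(D_{(i)})\le u_i\ \text{for all } i\}. \tag{2.2}
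$$

We call *admissible* the values of $\epsilon$ over which such a supremum is taken, and we put $\sup\emptyset=0$.

THEOREM 2.3. *Under Assumptions 1.1 and 1.2, for every $N$ and every $R>1$, $\hat\epsilon_{\rm gen}$ satisfies (1.3).*

***Proof of Theorem* 2.3.** Condition on $\mathcal A$ and on the scenarios that define $\bar\delta$. We may assume that $n\ge2$ and $0<V<1$. By Lemma 2.1, the $\nu$ depths are independent with a common distribution function $G$.

Fix $0<\tau<1/R$ and put $r=1-R\tau$. The set $F=\{\delta\in K:D(\delta)>\tau\}$ consists of the points $\delta$ for which

$$
\bar\delta+\frac{\delta-\bar\delta}{r}\in K\qquad\text{and}\qquad \bar\delta-\frac{\delta-\bar\delta}{R-1}\in K .
$$

It is therefore convex. Take $w,w'\in F$, and use the first relation for $w$ and the second for $w'$. The weights $r/(1-\tau)$ and $(R-1)\tau/(1-\tau)$ sum to one, and the corresponding convex combination is

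$$
w+\frac{\tau}{1-\tau}(w-w')\in K .
$$

Hence $F^\alpha\subseteq K$ for $\alpha=1/(1-\tau)$. Proposition 2.2 gives

$$
V^{1-\tau}\le1-\mathbb P(F)=V+(1-V)G(\tau),
$$

that is, $\Gamma_V(\tau)\le G(\tau)$.

Since $\Gamma_V$ is continuous and vanishes at 0, we have $\Gamma_V(\tau)\le G(\tau-)$ for all $\tau\in[0,1/R]$. On $\mathcal B$ it follows that $\Gamma_V(D_{(i)})\le U_{(i)}\le u_i$ for all $i$. So $V$ is admissible, and $V\le\hat\epsilon_{\rm gen}$. □

*Remark* 2.4 (a Bayesian reading). Suppose that $\mathbb P$ is drawn from a prior, as in [12], and that the prior is carried by distributions satisfying our assumptions. Then (1.3) holds given $\mathcal A$ and $\mathbb P$, and hence given $\mathcal A$ alone. One certificate serves all such priors, including those under which the observed complexity is extremely unlikely. ⋆

## 3. A tight evaluation for one affine constraint.

In this section $g$ is affine in $\delta$, as in Example 1.4 or in worst-case portfolio selection. For $n\ge1$, let $S_{(1)}\le\cdots\le S_{(n)}$ be the *slacks* $-g(x_N^*,\delta_i)$ of all the inactive scenarios. Use the band with $\nu=n$, and define

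$$
\Lambda_\epsilon(u)=\ln\Big(1+\frac{1-\epsilon}{\epsilon}\,u\Big),\qquad
\hat\epsilon_{\rm aff}=\sup\Big\{\epsilon\in(0,1):\ \frac{S_{(i)}}{S_{(j)}}\le\frac{\Lambda_\epsilon(u_i)}{\Lambda_\epsilon(l_j)}\ \text{for all } i<j\Big\}. \tag{3.1}
$$

For $n=0$, put $\hat\epsilon_{\rm aff}=1$.

THEOREM 3.1. *Let Assumptions 1.1 and 1.2 hold, and let $g$ be affine in $\delta$. Then $\hat\epsilon_{\rm aff}$ satisfies (1.3). More precisely, for $n\ge1$, with conditional probability at least $1-\beta$ given $\mathcal A$,*

$$
\mathbb P\{\delta: g(x_N^*,\delta)>t\}\le\hat\epsilon_{\rm aff}\,\exp\Big(-t\max_j\frac{\Lambda_{\hat\epsilon_{\rm aff}}(l_j)}{S_{(j)}}\Big)\quad\text{for all } t\ge0. \tag{3.2}
$$

***Proof of Theorem* 3.1.** Condition on $\mathcal A$. We may assume that $0<V<1$. Under $\mathbb P$, the slack $S=-g(x_N^*,\delta)$ then has a log-concave density $f$ and a log-concave distribution function $H$ [19], with $H(0)=V$. By Lemma 2.1, the observed slacks are independent with distribution function $G=(H-V)/(1-V)$ on $(0,\infty)$. Thus

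$$
\Lambda_V(U_{(i)})=\ln H(S_{(i)})-\ln H(0).
$$

By concavity, $(\ln H(t)-\ln H(0))/t$ is nonincreasing in $t$. So, on $\mathcal B$ and for $i<j$,

$$
\frac{\Lambda_V(u_i)}{S_{(i)}}\ge\frac{\Lambda_V(U_{(i)})}{S_{(i)}}\ge\frac{\Lambda_V(U_{(j)})}{S_{(j)}}\ge\frac{\Lambda_V(l_j)}{S_{(j)}},
$$

and $V$ is admissible. Concavity also gives $H(-t)\le V\exp(-t\Lambda_V(l_j)/S_{(j)})$ for every $j$. The right-hand side increases with $V$, which proves (3.2). □

### 3.1. Accuracy.

Suppose that $g(x_N^*,\cdot)$ is not constant. The *hazard rate at level $u$* is $\lambda(u)=f(H^{-1}(u))/u$. It is nonincreasing in $u$, and it is constant for an exponential tail. The accuracy of the certificate is governed by the variation of $\lambda$ near the true risk.

THEOREM 3.2. *There are absolute constants $c_0,C_0,C>0$ with the following property. In the setting of Theorem 3.1, with $n\ge1$ and $g(x_N^*,\cdot)$ not constant, put*

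$$
w=\max\{V,\,C_0L/n\},\qquad \eta=\lambda(w)/\lambda(5w)-1 .
$$

*If $w\le c_0$ and $\eta\le c_0$, then, with conditional probability at least $1-\beta$ given $\mathcal A$,*

$$
V\le\hat\epsilon_{\rm aff}\le w\Big(1+C\eta+C\sqrt{L/(nw)}\Big). \tag{3.3}
$$

*If $\mathbb P$ is Gaussian and $w$ is below a sufficiently small absolute constant, this gives*

$$
V\le\hat\epsilon_{\rm aff}\le V+\frac{CV}{\ln(1/V)}+C\sqrt{\frac{VL}{n}}+\frac{CL}{n}. \tag{3.4}
$$

Combining (3.4) with (1.2) shows that, in the Gaussian case and with total probability at least $1-2\beta$,

$$
\hat\epsilon_{\rm aff}\le(1+o(1))\,k^*/N\qquad\text{when } k^*/N\to0\text{ and }k^*/L\to\infty .
$$

On typical samples, the conditional certificate therefore matches the wait-and-judge bound to first order. It also remains valid at the rare complexities that mislead that bound.

***Proof of Theorem* 3.2.** We work on $\mathcal B$, where $V\le\hat\epsilon_{\rm aff}$. Put

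$$
\zeta=\sqrt{L/(nw)},\qquad \omega=\frac{w}{1-w},\qquad W=(1-V)\omega,\qquad y=V/W .
$$

Then $\zeta\le C_0^{-1/2}$, $w\le W\le\omega$, and $y\le1$. Take $i=\lceil n\omega\rceil$ and $j=\lceil3n\omega\rceil$. By (2.1), $l_i$ and $u_i$ equal $\omega(1+O(\zeta))$, while $l_j$ and $u_j$ equal $3\omega(1+O(\zeta))$. For $c_0$ small and $C_0$ large, we get $i<j\le n$ and

$$
H(S_{(i)})=V+W(1+O(\zeta)),\qquad H(S_{(j)})=V+3W(1+O(\zeta))\le5w .
$$

*Step 1: the density near the boundary.* The function $A(u)=u\lambda(u)=f(H^{-1}(u))$ is concave, because its derivative is $(\ln f)'\circ H^{-1}$. We claim that

$$
\frac{\lambda(w)\,u}{1+\eta}\le A(u)\le\lambda(w)(u+2\eta w),\qquad 0<u\le5w .
$$

The lower bound, and the upper bound for $u\ge w$, follow from the monotonicity of $\lambda$. For $u<w$, the slope of $A$ between $u$ and $w$ is at least its slope between $w$ and $5w$. The latter is at least $\lambda(w)(1-5\eta/4)$, which proves the claim.

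*Step 2: the ratio of two slacks.* Integrating $(H^{-1})'=1/A$ gives

$$
\lambda(w)S_{(i)}\ge\ln\Big(1+\frac{1-C\zeta}{y+2\eta}\Big),\qquad
\lambda(w)(S_{(j)}-S_{(i)})\le(1+\eta)\ln\Big(1+\frac{2+C\zeta}{1+y}\Big).
$$

Now $y+2\eta\le(1+4\eta)(1+y)/2$, and $\ln(1+at)/\ln(1+t)$ lies between $a$ and 1 for all $a,t>0$. Hence

$$
S_{(i)}/S_{(j)}\ge\tfrac12-C(\eta+\zeta). \tag{3.5}
$$

*Step 3: the admissible values.* Let $\epsilon>w$ be admissible, and put $\theta=\omega(1-\epsilon)/\epsilon\in(0,1)$. By (3.1),

$$
\frac{S_{(i)}}{S_{(j)}}\le(1+C\zeta)\frac{\ln(1+\theta)}{\ln(1+3\theta)} .
$$

Moreover,

$$
\frac12-\frac{\ln(1+\theta)}{\ln(1+3\theta)}=\frac{\ln\big(1+\theta(1-\theta)/(1+\theta)^2\big)}{2\ln(1+3\theta)}\ge\frac{1-\theta}{48}.
$$

Together with (3.5), this yields $1-\theta\le C(\eta+\zeta)$, which is at most $1/2$ for suitable $c_0$ and $C_0$. Since $\epsilon\le w/\theta$, (3.3) follows.

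*Step 4: the Gaussian case.* Up to a scale factor, $\lambda(1-\Phi(z))$ equals $h(z)=\phi(z)/(1-\Phi(z))$, and $z<h(z)<z+1/z$ for $z>0$. Therefore

$$
\frac{\mathrm d\ln\lambda}{\mathrm d\ln(1/u)}=\frac{h(z)-z}{h(z)}\le z^{-2}.
$$

For small $w$ this gives $\eta\le C/\ln(1/w)$. Treating the cases $w=V$ and $w=C_0L/n$ separately, we obtain (3.4). □

### 3.2. Optimality.

For a log-concave slack density $f$ with $V=H(0)\in(0,1)$, let $b$ be the right derivative of $\ln f$ at 0. Define

$$
\bar V=\frac{f(0)}{f(0)+b(1-V)}\quad\text{if } b>0,\qquad \bar V=1\quad\text{otherwise.}
$$

The largest log-concave continuation of $f$ from $t>0$ to $t<0$ is $f(0)e^{bt}$. Hence $\bar V$ is the supremum of the risks of all log-concave slack laws with the same conditional law on $(0,\infty)$.

For a Gaussian slack with $V=1-\Phi(z)$ and $z>0$, the expansion of Mills' ratio gives

$$
\bar V=\frac{\phi(z)}{\phi(z)+z\Phi(z)}=V\Big(1+\frac{1+o(1)}{2\ln(1/V)}\Big)\quad\text{as } V\to0. \tag{3.6}
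$$

THEOREM 3.3. *Let $g$ be affine in $\delta$.*

*(i) Fix $\beta$ and a slack law as above, and compute (3.1) from $n$ independent slacks conditioned to be positive. For every $\epsilon>\bar V$, the probability that $\hat\epsilon_{\rm aff}>\epsilon$ tends to 0 as $n\to\infty$.*

*(ii) Let $\mathbb P$ have a Gaussian density, let Assumption 1.1 hold, and let $\tilde\epsilon$ be any conditional certificate. Then $\mathbb P^N\{\tilde\epsilon\ge\bar V\mid\mathcal A\}\ge1-\beta$ almost surely on $\{0<V<1/2\}$.*

In the Gaussian case, then, (3.1) attains in the limit the smallest value that any conditional certificate can report. By (3.6), the term $V/\ln(1/V)$ in (3.4) cannot be avoided.

***Proof of Theorem* 3.3.** (i) We may assume that $\bar V<\epsilon<1$. Put $a=f(0)(1-\epsilon)/((1-V)\epsilon)$, so that $a<b$. As $t\downarrow0$,

$$
\frac{\Lambda_\epsilon(G(t))}{t}=a\Big(1+\frac{b-a}{2}\,t+o(t)\Big).
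$$

Fix $t$ so small that $G(2t)<1$ and $\Lambda_\epsilon(G(t))/\Lambda_\epsilon(G(2t))<1/2$. Take $i=\lceil nG(t)\rceil$ and $j=\lceil nG(2t)\rceil$. Then $u_i\to G(t)$, $l_j\to G(2t)$, and $S_{(i)}/S_{(j)}\to1/2$ in probability. So this pair excludes $\epsilon$ with probability tending to 1.

It then excludes all larger values too. Indeed, for $u<u'$ the ratio $\Lambda_\epsilon(u)/\Lambda_\epsilon(u')$ decreases in $\epsilon$, because $s/((1+s)\ln(1+s))$ decreases in $s>0$.

(ii) After an affine change of variables, $\mathbb P$ is standard Gaussian. For a unit vector $e$ and $z>0$, let $\mathbb P_{e,z}$ have density proportional to

$$
\exp\big(-\tfrac12\|\delta\|^2+\tfrac12(e^T\delta-z)_+^2\big).
$$

This density is positive and log-concave. Take a countable dense set of pairs $(e,z)$. All the laws involved have the same null sets. So, by (1.3) and Lemma 2.1, for almost every realization of the active scenarios and all pairs in this set,

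$$
\mathbb P_{e,z}(\cdot\mid K)^{n}\{\tilde\epsilon<1-\mathbb P_{e,z}(K)\}\le\beta .
$$

On $\{0<V<1/2\}$ we have $K=\{e_*^T\delta<z_*\}$ with $z_*>0$. Let $(e,z)\to(e_*,z_*)$. Then $\mathbb P_{e,z}(\cdot\mid K)\to\mathbb P(\cdot\mid K)$ in total variation, and $1-\mathbb P_{e,z}(K)\to\bar V$. It follows that $\mathbb P(\cdot\mid K)^n\{\tilde\epsilon<\epsilon\}\le\beta$ for every $\epsilon<\bar V$. Letting $\epsilon\uparrow\bar V$ completes the proof. □

## 4. Joint constraints.

We now evaluate the general certificate (2.2) when

$$
g(x,\delta)=\max_{j=1,\ldots,m}g_j(x,\delta),\qquad\text{with each } g_j\text{ affine in }\delta. \tag{4.1}
$$

This covers uncertain linear programs, as well as the bounding box studied in [12, section 5].

For $\kappa\ge1$, call $\mathbb P$ *$\kappa$-smooth* if it has a density $e^{-\psi}$ with $\psi\in C^2(\mathbb R^p)$ and $0\preceq\nabla^2\psi\preceq\kappa\Sigma^{-1}$, where $\Sigma$ is the covariance of $\mathbb P$. Gaussian densities are 1-smooth. Any log-concave density with covariance $\Sigma_0$ becomes $(1+\sigma^{-2})$-smooth when independent Gaussian noise with covariance $\sigma^2\Sigma_0$ is added.

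Smoothness is used only to prove accuracy. The certificate is valid without it and does not use $\kappa$.

THEOREM 4.1. *Let Assumption 1.1 and (4.1) hold. For $n\ge1$, put $L_m=\ln(2mN/\beta)$ and $w=V+L_m/n$. Each of the following holds with conditional probability at least $1-2\beta$ given $\mathcal A$.*

*(i) If $\mathbb P$ has a Gaussian density and $R=4$, then $V\le\hat\epsilon_{\rm gen}\le C(1+\ln m)\,w$. If also $m\le1/w$, then $\hat\epsilon_{\rm gen}\le Cw$.*

*(ii) If $\mathbb P$ is $\kappa$-smooth and $R=10L_m$, then $V\le\hat\epsilon_{\rm gen}\le C\sqrt\kappa\,L_m^{5/2}\,w$.*

***Proof of Theorem* 4.1.** The lower bounds hold on $\mathcal B$. The upper bounds are trivial unless $w$ is below a small absolute constant, which we assume. In particular, $n/L_m$ is large and $L_m\ge2$.

The certificate is affinely invariant, so we take $\mathbb P$ with mean 0 and covariance $I$. Rows that are constant in $\delta$ can be dropped. We may then write $K=\{\delta:a_j^T\delta<b_j\text{ for all } j\}$ with $\|a_j\|=1$. With $S_j(\delta)=b_j-a_j^T\delta$, the depth is

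$$
D(\delta)=\frac1R\min\Big\{1,\ \min_j\frac{S_j(\delta)}{S_j(\bar\delta)}\Big\}\quad\text{if } S_j(\delta)<R\,S_j(\bar\delta)\text{ for all } j, \tag{4.2}
$$

and it is 0 otherwise.

We use three standard facts about a real log-concave variable $\xi$ with mean 0 and variance 1 [16, section 5]: its density is at most 1, $\Pr\{\xi\ge0\}\ge1/e$, and $\Pr\{|\xi|>t\}\le e^{1-t}$.

*Step 1: the center.* The first two facts give $b_j\ge1/e-V\ge1/3$. By the Cauchy–Schwarz inequality,

$$
|\mathbb E[a_j^T\delta\mid K]|\le\sqrt V/(1-V)\le1/12 .
$$

By the third fact, $a_j^T\delta$ is subexponential under $\mathbb P(\cdot\mid K)$, with absolute constants. Bernstein's inequality gives $|a_j^T\bar\delta|\le1/6$ for all $j$, except with probability at most $2me^{-n/C}\le\beta$. On this event,

$$
b_j/2\le S_j(\bar\delta)\le3b_j/2\quad\text{for all } j. \tag{4.3}
$$

*Step 2: the reflection.* If the condition in (4.2) fails, then $-a_j^T\delta\ge(R/2-1)b_j$ for some $j$. In case (i) this means $-\delta\notin K$, which has probability $V\le w$. In case (ii) we have $(R/2-1)b_j\ge L_m+1$, so the probability is at most $me^{-L_m}\le w$.

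*Step 3: the layer next to the boundary.* Put $q=\ln(m/w)$, so that $2\le q\le L_m$. Let $r_0=3\sqrt q$ and $\kappa=1$ in case (i), and let $r_0=4q$ in case (ii). In both cases, a half-space at distance at least $r_0/2$ from the origin has probability at most $e^{-q}=w/m$. With $\tau=1/(r_0\sqrt{\kappa q})\le1/2$, we claim that

$$
\mathbb P\{\delta\notin(1-\tau)K\}\le6w. \tag{4.4}
$$

We first bound the effect of a translation by a vector $v$. Since $\psi-\kappa\|\cdot\|^2/2$ is concave,

$$
q\psi(\delta-v)-(q-1)\psi(\delta)\ge\psi(\delta-qv)-\tfrac\kappa2q(q-1)\|v\|^2 .
$$

Hölder's inequality then gives, for every Borel set $B$,

$$
\mathbb P(B-v)\le\mathbb P(B)^{1-1/q}\,e^{\kappa q\|v\|^2/2}. \tag{4.5}
$$

Partition the complement of $K$ into cells $B_j$ according to the first index that maximizes $a_j^T\delta/b_j$. Each cell is convex. For a nonempty cell, let $v_j$ be the point of its closure $\bar B_j$ nearest to the origin.

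- If $\|v_j\|>r_0$, then $(1-\tau)B_j$ lies in a half-space at distance at least $r_0/2$ from the origin. Its probability is at most $w/m$.
- If $\|v_j\|\le r_0$, convexity gives $(1-\tau)B_j\subseteq\bar B_j-\tau v_j$. By (4.5), its probability is at most $\sqrt e\,\mathbb P(B_j)^{1-1/q}$.

The cells have total probability $V$, so concavity of $t^{1-1/q}$ gives

$$
\sum_j\mathbb P(B_j)^{1-1/q}\le m^{1/q}V^{1-1/q}\le ew .
$$

Since $1+e^{3/2}<6$, (4.4) follows.

*Step 4: conclusion.* If $\delta\in(1-\tau)K$, then $S_j(\delta)>\tau b_j$ for all $j$. Put $D_0=2\tau/(3R)$, and let $G$ be the distribution function of the depth. By (4.2)–(4.4) and Step 2,

$$
G(D_0-)\le7w/(1-V)\le8w .
$$

By (2.1), there is an index $i\le\nu$ with $8w<l_i\le u_i\le Cw$. On $\mathcal B$ we have $G(D_{(i)})\ge l_i$, and hence $D_{(i)}\ge D_0$. Every admissible $\epsilon$ therefore satisfies

$$
Cw\ge\Gamma_\epsilon(D_0)\ge D_0\,\frac{\epsilon\ln(1/\epsilon)}{1-\epsilon}\ge D_0\,\epsilon\max\{1,\ln(1/\epsilon)\}. \tag{4.6}
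$$

In case (ii), $1/D_0\le C\sqrt\kappa L_m^{5/2}$, and the claim follows.

In case (i), $1/D_0=18q$. Suppose that $t=\epsilon/w\ge1$. Since $q=\ln m+\ln t+\ln(1/\epsilon)$, (4.6) gives $t\le C(1+\ln m+\ln t)$, and so $t\le C(1+\ln m)$. If $m\le1/w$, then $q\le2\ln t+2\ln(1/\epsilon)$, and the same argument gives $t\le C$. □

The next theorem shows that the number of constraints cannot be dropped from these bounds.

THEOREM 4.2. *Fix $N\ge2$ and $\beta$. Consider the program that minimizes $x\in\mathbb R$ subject to $\max_{j\le m}\delta_i^{(j)}\le x$, $i=1,\ldots,N$, and let $\tilde\epsilon_m$ be any conditional certificate for it. If $\mathbb P$ is standard Gaussian on $\mathbb R^m$, then $V$ has the $\mathrm{Beta}(1,N)$ law for every $m$, and yet*

$$
\liminf_{m\to\infty}\mathbb P^N\{\tilde\epsilon_m\ge\epsilon\}\ge1-\beta\qquad\text{for every }\epsilon<1 .
$$

Here $s_N^*=1$ almost surely, so this is a price for conditioning on the active constraint itself.

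***Proof of Theorem* 4.2.** The solution $z=x_N^*$ is the maximum of $N$ independent variables with the same continuous law. This gives the law of $V=1-\Phi(z)^m$, and $n=N-1$.

It suffices to argue uniformly over $V$ in a compact subset of $(0,1)$. There, $m\asymp ze^{z^2/2}$ and $z\to\infty$. Fix $M>0$. In this proof, constants may depend on $N$, $M$, and the compact set.

*Step 1: the alternatives.* Let $\Psi$ be the distribution function with log-concave density proportional to $\phi(t)e^{(t-1)_+^2/2}$. Then $1-\Psi(z)\asymp e^{-z}$. For $J\subseteq\{1,\ldots,m\}$, let $\mathbb P_J$ have independent coordinates, with law $\Psi$ in $J$ and $\Phi$ outside $J$.

These finitely many laws are log-concave and have the same null sets as $\mathbb P$. So (1.3) holds for all of them at almost every realization of the active scenario. Fix such a realization, and put $\zeta=z-1$. Include each coordinate in $J$ independently with probability

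$$
\pi=\frac{M}{m(1-\Psi(z))}\asymp\frac{e^{-\zeta^2/2}}{\zeta}.
$$

The mean of $\mathbb P_J(K)$ over $J$ is at most $(1-M/m)^m\le e^{-M}$. By Markov's inequality and (1.3), the event $\{\tilde\epsilon_m<\epsilon\}$ has probability at most

$$
\beta+e^{-M}/(1-\epsilon) \tag{4.7}
$$

under the mixture over $J$ of the laws $\mathbb P_J(\cdot\mid K)^n$.

*Step 2: the mixture is close to the true law.* Group the inactive data by coordinate. The true conditional law is $Q_0^m$, and the mixture is $((1-\pi)Q_0+\pi Q_1)^m$. Here $Q_0$ and $Q_1$ are the laws of $n$ independent draws $t_1,\ldots,t_n$ from $\Phi$ and $\Psi$, conditioned to be below $z$.

With $\xi_i=(t_i-1)_+\in[0,\zeta]$, the likelihood ratio satisfies $\ell=\mathrm dQ_1/\mathrm dQ_0\le Ce^{\|\xi\|^2/2}$. Since $(\sqrt{1+s}-1)^2\le\min\{s^2,|s|\}$, the squared Hellinger distance between the two product laws is at most

$$
m\pi^2+m\pi\,\mathbb E_{Q_1}\min\{1,\pi\ell\}.
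$$

The first term tends to 0, because $m\pi\asymp e^\zeta$. Put $T=(\|\xi\|^2-\zeta^2)/\zeta$. For large $\zeta$ we have $\pi\ell\le e^{\zeta T/2}$, so the second term is at most

$$
C\,\mathbb E_{Q_1}\big[e^{\|\xi\|^2/\zeta}\,\chi\big],\qquad \chi=e^{-T}\min\{1,e^{\zeta T/2}\}\le1 .
$$

Weighted by $e^{\xi_i^2/\zeta}$, the law of $\xi_i$ has an atom at 0 and a density bounded by $Ce^{-\min\{\xi_i,\zeta-\xi_i\}/2}$ on $(0,\zeta)$. Split the integral into $2^n$ parts by writing each $\xi_i$ as $y_i$ or as $\zeta-y_i$, with $y_i\le\zeta/2$. For fixed $y$, as $\zeta\to\infty$:

- if no coordinate is of the second kind, then $T\to-\infty$;
- if only coordinate $i$ is of the second kind, then $T\to-2y_i$, which is negative almost everywhere;
- if two or more are of the second kind, then $T\to+\infty$.

In each case $\chi\to0$. By dominated convergence, the Hellinger distance tends to 0, and so does the total variation distance.

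Thus (4.7) holds under the true conditional law up to $o(1)$. Letting $M\to\infty$ and enlarging the compact set completes the proof. □

## 5. Conclusions.

Conditional statements on the risk require information beyond the data, as [12] established. For convex programs whose constraints are convex in the uncertain parameter, the qualitative information that the density is log-concave suffices. The inactive scenarios then certify the solution at hand, with no prior and no test set. For one affine constraint and Gaussian uncertainty, the certificate matches the unconditional theory to first order in the regime of section 3.1, and its bias has the optimal order.

Three limitations remain. First, the certificates are valid for every log-concave density but are not informative for all of them; for example, $\bar V=1$ when the slack density is flat at the boundary. Second, accuracy is proved only for affine and polyhedral constraints, and the constants have not been optimized. Third, Theorems 4.1 and 4.2 leave the exact dependence on $m$ undetermined.
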